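# Rectangles, Cuttings, and Same-Type Transversals in Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oriented-matroid rank of a sign matrix is the least rank of a pseudosphere arrangement that has the rows among its regions. It lies between list replicability and sign rank. We show that no function of list replicability bounds it. The projective plane of order $q$ has list number three and lies in an ample class of VC dimension two, yet its oriented-matroid rank is $\Omega(\log q/\log\log q)$. The reason is that basic partition theorems of discrete geometry hold in all oriented matroids, realizable or not. In every rank $r$ we obtain monochromatic rectangles of density $r^{-O(r)}$, cuttings of the optimal size $O(\varepsilon^{-(r-1)})$, and the classical point–hyperplane incidence bound. We also prove a polynomial regularity lemma and the Bárány–Valtr same-type lemma for uniform chirotopes.

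## 1 Introduction

A class $C\subseteq\{\pm1\}^E$ has sign rank at most $r$ when its rows are regions of a central hyperplane arrangement in $\mathbb R^r$. Allowing pseudospheres in place of hyperplanes gives the *oriented-matroid rank* $\operatorname{omr}(C)$, the least rank of an oriented matroid on $E$ having every row as a tope [Li]. Zhang [Z, Theorem 20.2] compared it with the list replicability number and with the equivariant index of the sign complex:
$$\max\{\operatorname{lr}(C),\ \operatorname{Ind}S(C)+1\}\le\operatorname{omr}(C)\le\operatorname{signrk}(C).$$

The two ends of this chain behave very differently. The parameters on the left are topological, and they are constant on finite projective planes. Sign rank is geometric, and bounding it forces large monochromatic rectangles. Oriented matroids are defined topologically, and every tope class extends to an ample class of the same VC dimension [CKP]. One might therefore expect the middle term to follow the left end.

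### 1.1 Main results

We ask whether the oriented-matroid rank is bounded by a function of the list number. It is not, because the rectangle bound does not need linearity.

**Theorem 1.1 (Rectangles).** *Let $\operatorname{omr}(C)\le r$, and let $\mu$ and $\nu$ be probability measures on the rows and the columns. There is a monochromatic rectangle whose rows have measure at least $(82r^3)^{-2r}$ and whose columns have measure at least $1/4$.*

The cube $\{\pm1\}^r$ shows that an exponential loss in $r$ is necessary. Let $\Pi_q$ be the class of lines of $\operatorname{PG}(2,q)$. It has $\operatorname{lr}(\Pi_q)=3$ and $\operatorname{Ind}S(\Pi_q)\le4$ ([Z, Theorem 13.9], sharpening [BHHLT]).

**Theorem 1.2 (Unbounded rank at list number three).** *As $q\to\infty$,*
$$\operatorname{omr}(\Pi_q)\ge\Bigl(\frac16-o(1)\Bigr)\frac{\ln q}{\ln\ln q}.$$
*The same bound holds for an ample class of VC dimension two on the points of the plane.*

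So the completion theorem of [CKP] has no converse, whatever increase in rank is allowed.

Theorem 1.1 is a coarse form of a partition theorem. A column *cuts* a set of rows if it is not constant on that set.

**Theorem 1.3 (Optimal cuttings).** *Let $\operatorname{omr}(C)\le r$ with $r\ge2$, let $\nu$ be a probability measure on the columns, and let $0<\varepsilon\le1$. The rows can be partitioned into at most $r^{O(r)}\varepsilon^{-(r-1)}$ sets, each cut by columns of total measure at most $\varepsilon$.*

The exponent is optimal. A uniform oriented matroid on $n$ elements has $\Theta_r(n^{r-1})$ topes, and for uniform $\nu$ and $\varepsilon<1/n$ every set must be a singleton.

The last main result concerns the chirotope $\chi$, the orientation function on $r$-tuples of elements.

**Theorem 1.4 (Regularity and same-type lemma).** *Let $E_1,\dots,E_m$, $m\ge r$, be disjoint nonempty sets of elements of a uniform oriented matroid of rank $r=d+1\ge2$.*

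*(a) For $0<\varepsilon\le1$, each $E_i$ has a partition into $O_r(\varepsilon^{-d^2})$ parts with the following property. For any $r$ distinct indices, all but an $\varepsilon$-fraction of $E_{i_1}\times\dots\times E_{i_r}$ lies in products of parts on which $\chi$ is constant.*

*(b) There are subsets $Y_i\subseteq E_i$ with $|Y_i|=\Omega_r(m^{-d^3})|E_i|$ such that $\chi$ is constant on $Y_{i_1}\times\dots\times Y_{i_r}$ for any $r$ distinct indices.*

### 1.2 Obstacles to the geometric proofs

The proofs for real arrangements add new objects to the configuration: ham-sandwich cuts, facets of simplices, or algebraic surfaces. Two difficulties arise in an oriented matroid.

First, the new objects need not exist. Already in rank four, three points need not lie on any pseudoplane extending the arrangement [GP]. We therefore describe a simplex by its vertices alone and allow simplices to overlap.

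Second, Theorem 1.4 concerns a relation in $r$ variables. General regularity proofs [FPS] handle one variable at a time, using that Boolean combinations and projections of semialgebraic sets are semialgebraic. Chirotopes have no such closure property. We replace it by a criterion in terms of common tangents.

### 1.3 Further results

A covector is a point of the arrangement, and its zeros are the pseudospheres through that point. Theorem 1.3 gives the following bound of Szemerédi–Trotter type.

**Corollary 1.5 (Incidences).** *Fix $d,k\ge2$. Consider $m$ nonzero covectors of an oriented matroid of rank $d+1$ on $n$ elements, no $k$ of which have $k$ common zeros. Their total number of zeros is $O\bigl((mn)^{d/(d+1)}+m+n\bigr)$.*

### 1.4 Relation to earlier work

For real arrangements, rectangles of density $2^{-O(r)}$ are due to Alon, Pach, Pinchasi, Radoičić, and Sharir [APPRS]. A version for approximate sign rank appears in [BHKR]. Optimal cuttings are due to Chazelle and Friedman [CF], and the incidence bound to [Ch, BK, AS]. The same-type lemma for point sets is due to Bárány and Valtr [BV], with later bounds in [FPS, BuV, Ru]. For point sets the known exponents are $d$ and $d^2$, where Theorem 1.4 has $d^2$ and $d^3$.

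Cuttings and incidence bounds for pseudolines, the case of rank three, are classical [CEGSW]. We have not found any of the results above for nonrealizable oriented matroids of higher rank.

Several ideas are adapted from the real case. Section 5 imitates Clarkson's bottom-vertex triangulation [Cl], and Section 7 uses the two-round sampling of [CF]. The deduction of Corollary 1.5 follows [FPSSZ, CGS]. Lemma 8.3 is a case of the $\alpha$-ham-sandwich theorem [BHJ], proved by the counting argument of Steiger and Zhao [SZ]; see [BHHSW] for that theorem in oriented matroids. The ample class in Theorem 1.2 comes from [AMY].

### 1.5 Organization

Section 2 gives the definitions, Section 3 outlines the arguments, and Section 4 lists open questions. Sections 5 and 6 prove Theorems 1.1 and 1.2. Section 7 proves Theorem 1.3 and Corollary 1.5, and Section 8 proves Theorem 1.4.

## 2 Definitions and basic comparisons

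For sign vectors $X,Y\in\{-1,0,1\}^E$, let $z(X)$ be the zero set of $X$, and put $S(X,Y)=\{j:X(j)Y(j)=-1\}$. The composition $X\circ Y$ equals $X$ outside $z(X)$ and $Y$ on $z(X)$. We write $X\le Y$ if $X(j)\in\{0,Y(j)\}$ for all $j$. The rank is always $r=d+1$. The following facts are standard [BLSWZ, Chapters 3, 4, and 7].

**Covectors.** They are closed under negation and composition. Given $e\in S(X,Y)$, *elimination* provides a covector that vanishes at $e$ and equals $X\circ Y$ outside $S(X,Y)$. In particular, if $X(e)=Y(e)\ne0$, elimination between $X$ and $-Y$ gives a covector $W$ with
$$W(e)=0,\qquad W(j)=\operatorname{sign}(X(j)-Y(j))\ \text{ unless }X(j)=Y(j)\ne0.\tag{1}$$
Topes are the maximal covectors. We call the cocircuits, the minimal nonzero covectors, *vertices*. A nonzero covector is the composition of the vertices below it, in any order. The covectors of the restriction $M|_R$ are the restrictions of covectors, and those of the contraction $M/I$ are the covectors vanishing on $I$.

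**Uniform oriented matroids.** Here $\chi$ is nonzero on every $r$-tuple of distinct elements. A nonzero covector has at most $d$ zeros, and every sign vector above it is a covector. Each $d$-set $\{j_1,\dots,j_d\}$ is the zero set of exactly two vertices, $\pm\chi(j_1,\dots,j_d,\cdot)$. For $|I|<r$, the contraction $M/I$ is uniform with chirotope $\chi(\cdot,I)$.

Any $r+1$ elements $e_1,\dots,e_{r+1}$ support a *circuit* $c$, unique up to sign:
$$c(e_i)=(-1)^i\chi(e_1,\dots,\widehat{e_i},\dots,e_{r+1}).$$
It is *orthogonal* to every covector $X$: the products $c(e_i)X(e_i)$ either all vanish or take both signs.

**Lexicographic extensions.** For a list $[e_1^{\sigma_1},\dots,e_k^{\sigma_k}]$ of signed elements, $M$ has an extension of the same rank by one new element. A vertex $V$ of $M$ receives there the first nonzero value among the $\sigma_iV(e_i)$, or zero if there is none. If $M$ is uniform and the list is a basis, the extension is uniform.

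The topes of a loopless oriented matroid are topes of a uniform one of the same rank [Z, Lemma 20.3]. A class with $\operatorname{omr}=1$ has at most two rows. It therefore suffices to prove Theorems 1.1 and 1.3 for the topes of a uniform oriented matroid of rank $r\ge2$.

**Lemma 2.1 (Distinct columns).** *Given $s$ covectors of an oriented matroid of rank $d+1$, the elements have $O_d(s^d)$ distinct sign patterns on them.*

*Proof.* Delete the loops and fix a tope $T$. Replace each covector $X$ by the topes $X\circ T$ and $X\circ(-T)$, which determine it. Negate columns so that the first of these $2s$ topes is positive. This at most halves the number of distinct columns.

Suppose that the columns shatter $r$ further rows. Together with their negatives, they then show all patterns on $r+1$ rows. The sign complex of the transpose thus contains an antipodal $r$-sphere and has index at least $r$. But the index is invariant under transposition [Z, Theorem 7.9] and is at most $r-1$ [Z, Theorem 20.2]. So the columns have VC dimension at most $d$, and the Sauer–Shelah lemma applies. ∎

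## 3 Overview of the proofs

We sample a set $R$ of elements and choose one vertex, the *apex*, in each face of the sampled arrangement. From a given tope we move away from the apex of its face until we reach a smaller face, and we repeat. Elimination can carry out this motion. The apexes encountered determine the tope on every element that does not separate them, and few elements separate them. This gives the rectangles.

For the optimal size, the apex is the optimum of an oriented-matroid program. The optimum has a local description, which gives an exponential tail bound for the measure of the separating elements.

Grouping the elements by their signs on all the apexes gives a partition in which each tope is constant on most parts. The tangent criterion turns this statement about one variable into Theorem 1.4, by induction through contractions.

## 4 Summary and open questions

In bounded rank, oriented matroids share the partition properties of real arrangements, and ample classes do not. Three quantitative questions are left open.

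First, does Forster's spectral bound [Fo] hold for the oriented-matroid rank, even up to a polynomial? Rectangles cannot give more than a logarithmic lower bound. We do not know whether every $N\times N$ sign matrix has polylogarithmic oriented-matroid rank.

Second, can $r^{-O(r)}$ in Theorem 1.1 be replaced by $2^{-O(r)}$? Third, can the exponent $d^2$ in Theorem 1.4(a) be lowered to $d$?

## 5 Enclosing topes in simplices

This section constructs the simplices used in all later proofs. Let $M$ be uniform of rank $r=d+1\ge2$.

A family of covectors *encloses* $X$ if the following holds for every element $j$ and every sign $\sigma$: whenever $\sigma V(j)\ge0$ for all $V$ in the family, also $\sigma X(j)\ge0$. Enclosure is transitive and persists when the family grows.

A *simplex* $\Delta$ is a family of at most $r$ vertices. Its *conflict set* is $K(\Delta)=\bigcup_{V,V'\in\Delta}S(V,V')$. If $\Delta$ encloses a tope $A$ and $j\notin K(\Delta)$, then $A(j)$ is determined by the signs of the vertices of $\Delta$ at $j$.

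Let $R\subseteq E$ contain a basis. A *face* is a nonzero covector of $M|_R$. An *apex* of a face $F$ is a vertex $V$ of $M$ with $z(V)\subseteq R$ and $V|_R\le F$. Every face has one. A *flag* is a chain of faces $F_0<\dots<F_d$, and every chain of faces extends to a flag. A flag is specified by the vertex $F_0$, an ordering of its $d$ zeros, and $d$ signs. So there are $2^r$ flags for each ordered $d$-tuple of distinct elements of $R$.

**Lemma 5.1 (Ray shooting).** *Choose one apex for each face. Every nonzero covector $X$ of $M$ is enclosed by the apexes of a chain of faces with top element $X|_R$.*

*Proof.* We use induction on the support of $F=X|_R$. Let $V$ be the apex of $F$, and put
$$Y=X\circ(-V),\qquad J=S(Y,-V)=\{j:X(j)=V(j)\ne0\}.$$
Since $V|_R$ is nonzero and lies below $F$, we have $Y|_R=F$ and $J\cap R\ne\varnothing$.

**The exit point.** Let $\mathcal Z$ be the set of covectors that agree with $Y$ outside $J$ and vanish somewhere on $J\cap R$. Elimination between $Y$ and $-V$ shows that $\mathcal Z\neq\varnothing$. Choose $Z\in\mathcal Z$ minimizing $|S(Y,Z)\cap R|$. Note that $S(Y,Z)\subseteq J$ and $Y\circ Z=Y$.

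Suppose that $e\in S(Y,Z)\cap R$. Eliminating $e$ gives a covector $Z'$ that vanishes at $e$ and equals $Y$ outside $S(Y,Z)$. Then $Z'\in\mathcal Z$ and $S(Y,Z')\subseteq S(Y,Z)\setminus\{e\}$, contrary to minimality. Hence $Z|_R\le F$. The inequality is strict because $Z$ has a zero in $J\cap R$.

**Enclosure.** Suppose that $\sigma X(j)<0$ and $\sigma V(j)\ge0$. Then $j\notin J$, so $Z(j)=Y(j)=X(j)$ and $\sigma Z(j)<0$. Thus $\{V,Z\}$ encloses $X$. If $Z=0$, then $V$ alone encloses $X$. Otherwise apply the induction hypothesis to $Z$. ∎

**Lemma 5.2 (A polynomial cutting).** *For every probability measure $\nu$ on $E$ and every $0<\varepsilon\le1$, there are at most $2(41r^3/\varepsilon)^{2d}$ simplices $\Delta$, each with $\nu(K(\Delta))\le\varepsilon$, such that every tope is enclosed by one of them.*

*Proof.* Put $\delta=\varepsilon/r^2$ and $s=\lceil(20r/\delta)^2\rceil$. Form a list from a fixed basis and $s$ independent draws from $\nu$, and let $R$ be its set of entries.

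A pair of vertices $V,V'$ with zero sets in $R$ is specified by two signs and $2d$ positions of the list. There are at most $4(s+r)^{2d}\le(2s)^{2r}\le e^{4r\sqrt s}$ specifications. Fix one and condition on the entries at its positions. If $\nu(S(V,V'))>\delta$, the other draws all miss $S(V,V')$ with probability at most
$$(1-\delta)^{s-2d}\le e^{-\delta s/2}\le e^{-10r\sqrt s}.$$
By the union bound we can fix $R$ so that every such pair with $S(V,V')\cap R=\varnothing$ has $\nu(S(V,V'))\le\delta$.

Choose apexes arbitrarily, and for each flag take the simplex of its apexes. These simplices enclose all topes by Lemma 5.1. Two apexes of one flag lie below a common face, so no element of $R$ separates them. Hence $\nu(K(\Delta))\le\binom r2\delta\le\varepsilon$. The number of flags is at most $2(4s)^d$, and $4s\le(41r^3/\varepsilon)^2$. ∎

## 6 Rectangles and projective planes

The polynomial cutting already separates the oriented-matroid rank from the list number.

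*Proof of Theorem 1.1.* Apply Lemma 5.2 with $\varepsilon=1/2$. Some simplex $\Delta$ encloses rows of measure at least $\frac12(82r^3)^{-2d}\ge(82r^3)^{-2r}$. These rows agree on every column outside $K(\Delta)$. Those columns have measure at least $1/2$, so one of the two signs occurs on columns of measure at least $1/4$. ∎

*Proof of Theorem 1.2.* Put $N=q^2+q+1$, and let $A$ be the $0/1$ incidence matrix of the plane.

**Rectangles in the plane.** Consider a monochromatic $a\times b$ rectangle. If it consists of incidences, then $\min(a,b)=1$ and $ab\le q+1$. Suppose that it contains no incidence. Since $AA^{\mathsf T}=qI+\mathbf 1\mathbf 1^{\mathsf T}$ and all row and column sums are $q+1$, the matrix $A-\frac{q+1}N\mathbf 1\mathbf 1^{\mathsf T}$ has norm $\sqrt q$. Testing it on the rectangle gives $(q+1)ab/N\le\sqrt{qab}$. In both cases $ab/N^2\le1/q$.

For $r=\operatorname{omr}(\Pi_q)$, Theorem 1.1 now gives $q\le4(82r^3)^{2r}$, which implies the stated bound.

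**The ample class.** Order the points of each line, and let $H$ consist of the empty set and all intervals of all lines. Any two points are the endpoints of exactly one interval, so $|H|=1+N+\binom N2$.

No three points are shattered. If they are not collinear, no member contains all of them. If they are collinear, no member contains the outer two without the middle one. So $H$ is a maximum class of VC dimension two, and maximum classes are ample. It contains $\Pi_q$, so $\operatorname{omr}(H)\ge\operatorname{omr}(\Pi_q)$. ∎

## 7 Cuttings of optimal size

We now lower the exponent of Lemma 5.2 from $2d$ to $d$ by choosing the apexes canonically.

### 7.1 Optimal vertices

Let $M$ be uniform and fix a basis $B=(b_1,\dots,b_r)$. Add a lexicographic element $g=[b_1^+,\dots,b_r^+]$, and then a second lexicographic element $f$ from the same list. The extension is uniform.

The vertex with zero set $B\setminus\{b_i\}$ has equal signs at $b_i$ and $g$. By orthogonality, the circuit on $B\cup\{g\}$ has one sign on $B$ and the other at $g$. Hence:
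$$\text{a nonzero covector that is nonnegative on }B\text{ is positive at }g.\tag{2}$$

For a vertex $V$ of $M$, let $c_V$ be the circuit on $z(V)\cup\{f,g\}$ with $c_V(f)=+1$. We call $V$ *optimal for* a sign vector $X$ if $X(j)\in\{0,c_V(j)\}$ for all $j\in z(V)$.

We use the duality theorem of oriented-matroid programming [BLSWZ, Theorem 10.1.13] in the following form. Suppose that an oriented matroid on $R'\cup\{f,g\}$, in which $f$ is not a coloop, has nonzero covectors that are nonnegative on $R'$, and that all of them are positive at $g$. Then one of them, $Y$, admits a vector $c$ (a composition of circuits) with $c\ge0$ on $R'$, $c(f)=+1$, and $Y(j)c(j)=0$ for all $j\in R'$.

**Lemma 7.1 (Canonical apex).** *Let $B\subseteq R\subseteq E$, and let $F$ be a face that is nonnegative on $B$. Exactly one apex of $F$ is optimal for $F$.*

*Proof.* **Existence.** If $F$ has $d$ zeros, its apex is optimal. Otherwise reorient so that $F\ge0$, restrict to $R\cup\{f,g\}$, and contract $z(F)$. The result is uniform of some rank $\rho\ge2$. By (2), the duality theorem applies with $R'=R\setminus z(F)$.

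The covector $Y$ has at most $\rho-1$ zeros, and the nonzero vector $c$ has at least $\rho+1$ nonzero entries. Since their supports are disjoint on $R'$, the covector $Y$ has exactly $\rho-1$ zeros, all in $R'$, and $c$ is the circuit on $z(Y)\cup\{f,g\}$. So $Y$ comes from an apex $V$ of $F$, and $c$ is the restriction of $c_V$. Thus $V$ is optimal.

**Uniqueness.** Let $V\ne V'$ be optimal apexes. Both are positive at $g$, so their zero sets differ. Apply (1) to $V$ and $V'$ at $g$. On $z(V')$ the resulting covector $W$ equals $V$. It is therefore nonzero somewhere on $z(V')$, and it lies below $F$, hence below $c_{V'}$, on that set. As $W(g)=0$, orthogonality to $c_{V'}$ forces $W(f)=-1$. The same argument for $-W$ and $c_V$ gives $W(f)=+1$, a contradiction. ∎

### 7.2 Two rounds of sampling

**Proposition 7.2.** *Let $M$ be uniform of rank $r=d+1\ge2$, let $\nu$ be a probability measure on $E$, and let $0<\varepsilon\le1$. There are at most $r^{O(r)}\varepsilon^{-d}$ pairs of simplices $(\Delta,\Delta')$, each with $\nu(K(\Delta)\cap K(\Delta'))\le\varepsilon$, such that every tope is enclosed by both members of some pair.*

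*Proof.* At the cost of a factor $2^r$, we may treat only the topes that are positive on $B$. Put $\lambda=1/\varepsilon$. Let $R$ contain $B$, and let it contain each other element $j$ independently with probability $1-e^{-\lambda\nu(j)}$. Use the apexes of Lemma 7.1.

**Flags.** Each relevant flag of $M|_R$ is the restriction of a flag $\varphi=(X_0<\dots<X_d)$ of $M$ that is nonnegative on $B$ and has $z(X_0)\subseteq R$. Call such a flag $\varphi$ *present*. Since $\mathbb E|R|\le r+\lambda$, the expected number of present flags is at most $2^r(r+\lambda)^d=r^{O(r)}\lambda^d$.

For a present flag, let $V_i$ be the apex of $X_i|_R$, and put
$$\Delta_\varphi=\{V_0,\dots,V_d\},\qquad t_i=\lambda\nu(S(V_i,X_i)),\qquad\tau_\varphi=\lambda\nu(K(\Delta_\varphi)).$$
An element $j\in K(\Delta_\varphi)$ lies outside $R$, so all the $X_i(j)$ equal $X_0(j)\ne0$. Hence $j\in S(V_i,X_i)$ for some $i$, and $\tau_\varphi\le t_0+\dots+t_d$.

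**An exponential moment.** Fix $\varphi$ and $i$, write $X=X_i$ and $D=B\cup z(X_0)$, and condition on $\varphi$ being present. Let $\mathcal A$ be the set of vertices $V$ of $M$ that are optimal for $X$ and satisfy $V|_D\le X|_D$. This set does not depend on $R$, and it contains $V_i$.

The covector $X$ has no zero outside $D$. So for $V\in\mathcal A$, we have $V_i=V$ exactly when $z(V)\subseteq R$ and $S(V,X)\cap R=\varnothing$. This event has probability
$$\pi_\lambda(V)=e^{-\lambda\nu(S(V,X))}\prod_{j\in z(V)\setminus D}\bigl(1-e^{-\lambda\nu(j)}\bigr).$$
By Lemma 7.1, $\sum_{V\in\mathcal A}\pi_\lambda(V)=1$ for every value of $\lambda>0$. Since $1-e^{-x}\le2(1-e^{-x/2})$,
$$\mathbb E\,e^{t_i/2}=\sum_{V\in\mathcal A}\pi_\lambda(V)\,e^{\lambda\nu(S(V,X))/2}\le2^d\sum_{V\in\mathcal A}\pi_{\lambda/2}(V)=2^d.$$
For $t\ge0$ we have $\max(1,t)^{2d}\le(4d)^{2d}e^{t/2}$. Therefore
$$\mathbb E\bigl[\max(1,\tau_\varphi)^{2d}\mid\varphi\text{ present}\bigr]\le r^{2d+1}(4d)^{2d}2^d=r^{O(r)}.\tag{3}$$

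**The second round.** If $\tau_\varphi\le1$, take the pair $(\Delta_\varphi,\Delta_\varphi)$. Otherwise apply Lemma 5.2 to $\nu$ conditioned on $K(\Delta_\varphi)$, with parameter $1/\tau_\varphi$, and pair $\Delta_\varphi$ with each resulting simplex $\Delta'$. Then
$$\nu(K(\Delta_\varphi)\cap K(\Delta'))\le\nu(K(\Delta_\varphi))/\tau_\varphi=\varepsilon.$$
By Lemmas 5.1 and 5.2, each tope positive on $B$ is enclosed by both members of some pair. A present flag contributes at most $2(41r^3)^{2d}\max(1,\tau_\varphi)^{2d}$ pairs. By (3), the expected total is $r^{O(r)}\lambda^d$. ∎

*Proof of Theorem 1.3.* Assign each row to a pair that encloses it. The rows assigned to $(\Delta,\Delta')$ agree outside $K(\Delta)\cap K(\Delta')$. ∎

### 7.3 Incidences

To count incidences we need a form of Theorem 1.3 for covectors with zeros. In this subsection the oriented matroid need not be uniform.

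**Lemma 7.3.** *There is $\gamma=\gamma(r)>0$ with the following property. Given $m$ nonzero covectors of an oriented matroid of rank $r=d+1\ge2$ on $n$ elements, and $\rho\ge1$, at least $\gamma m\rho^{-d}$ of them have zero sets that agree outside a set of at most $n/\rho$ elements.*

*Proof.* Some element $g$ of a basis is nonzero on at least $m/r$ of the covectors. Keep these, and negate them as needed so that they are positive at $g$.

For each $j\ne g$ in turn, add the lexicographic elements $[j^+,g^+]$ and $[j^+,g^-]$. Lift a covector $X$ by composing the lifts of the vertices below it. Start with a vertex that is nonzero at $j$ if $X(j)\ne0$, and with one that is nonzero at $g$ otherwise. The two new entries are nonzero, and they differ exactly when $X(j)=0$.

On the new elements the lifts are topes of an oriented matroid of rank at most $r$. Apply Theorem 1.3 with the uniform measure and $\varepsilon=1/(2\rho)$, and take the part containing the most lifts. ∎

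*Proof of Corollary 1.5.* We use [FPSSZ, Theorem 2.1]. Let a $K_{k,k}$-free bipartite graph have sides $P$ and $Q$, and suppose that the neighborhoods of $Q$ have $O(s^d)$ traces on every $s$-subset of $P$. Then it has $O(|P||Q|^{1-1/d}+|Q|)$ edges. By Lemma 2.1, this applies to the zeros of any set $P$ of our covectors on any set $Q$ of elements.

We delete covectors one at a time. When $m'$ remain, put
$$u=(n^d/m')^{1/(d+1)},\qquad t=\lceil u^{1/(d-1)}\rceil+k.$$
If $\gamma m'<t$, then $m'=O(n^{1/d})$. The remaining covectors have $O(n)$ zeros in total, and we stop.

Otherwise apply Lemma 7.3 with $\rho=(\gamma m'/t)^{1/d}$. It gives $t$ covectors whose zero sets agree outside a set $Q$ with
$$|Q|^d\le(n/\rho)^d=u^{d+1}t/\gamma\le t^{d^2}/\gamma.$$
They have $O(t^d)$ zeros in $Q$ altogether, and each has fewer than $k$ zeros outside $Q$. So one of them has $O(t^{d-1})=O(u+1)$ zeros, and we delete it. The sum of $u+1$ over $m'\le m$ is $O((mn)^{d/(d+1)}+m)$. ∎

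## 8 Regularity and the same-type lemma

This section transfers the cutting from topes to elements and then proves Theorem 1.4. All oriented matroids in it are uniform.

### 8.1 Partitions of the elements

**Proposition 8.1.** *For every probability measure $\nu$ on $E$ and every $0<\delta\le1$, there is a partition of $E$ into $O_r(\delta^{-d^2})$ parts such that, for each tope, the parts on which it is not constant have total measure at most $\delta$.*

*Proof.* The pairs of Proposition 7.2, with parameter $\delta$, involve $O_r(\delta^{-d})$ vertices. Group the elements by their signs at all these vertices. Lemma 2.1 bounds the number of parts.

Let a tope be enclosed by both $\Delta$ and $\Delta'$. Each conflict set is a union of parts, and the tope is constant on every part outside $K(\Delta)$ or outside $K(\Delta')$. The other parts lie in $K(\Delta)\cap K(\Delta')$. ∎

### 8.2 Common tangents

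In the next three lemmas the sets $P_l$ are nonempty and pairwise disjoint, and $w$ is an element outside all of them. A covector *avoids* a set if it is constant and nonzero on it.

**Lemma 8.2.** *In rank $h\ge1$, suppose that $\chi$ is constant on $P_1\times\dots\times P_h$. Then every nonzero covector avoids some $P_l$.*

*Proof.* For $h=1$ the nonzero covectors are $\pm\chi$. Let $h\ge2$, and restrict to the union of the $P_l$, which contains a basis. If a nonzero covector avoids no $P_l$, neither does a vertex below it. This vertex has a zero, say at $p\in P_h$. It is then a nonzero covector of the contraction by $p$, whose chirotope is constant on $P_1\times\dots\times P_{h-1}$. This contradicts the case $h-1$. ∎

**Lemma 8.3 (Tangents).** *In rank $k\ge2$, suppose that $\chi(\cdot,w)$ is constant on $P_1\times\dots\times P_{k-1}$. For every $\sigma\in\{\pm1\}^{k-1}$ there is a vertex $U_\sigma$ that is positive at $w$, has one zero in each $P_l$, and satisfies $\sigma_lU_\sigma\ge0$ on $P_l$ for each $l$.*

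*Proof.* For $p\in\prod_lP_l$, let $U^p$ be the vertex that vanishes on $p$ and is positive at $w$. Let $\alpha_l(p)\in\{0,\dots,|P_l|-1\}$ be its number of positive entries on $P_l$. We claim that $p\mapsto\alpha(p)$ is injective.

Suppose that $p\ne p'$ and $\alpha(p)=\alpha(p')$. Apply (1) to $U^p$ and $U^{p'}$ at $w$. This gives a nonzero covector $W$ of the contraction by $w$. If $p_l=p'_l$, then $W(p_l)=0$. If $p_l\ne p'_l$, the restrictions of $U^p$ and $U^{p'}$ to $P_l$ are distinct and have the same sum, so $W$ takes both signs on $P_l$. Thus $W$ avoids no $P_l$, contrary to Lemma 8.2.

By counting, $\alpha$ is a bijection. Choose $p$ with $\alpha_l(p)=|P_l|-1$ when $\sigma_l=+1$ and $\alpha_l(p)=0$ otherwise. ∎

The tangents $U_\sigma$ depend only on $w$ and $P_1,\dots,P_{k-1}$. The next lemma reduces constancy in $k$ variables to constancy in $k-1$ variables and a test against these tangents.

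**Lemma 8.4 (Tangent criterion).** *In rank $k\ge2$, suppose that:*

1. *for each $i\le k$, the function $\chi(\cdot,w)$ is constant on $\prod_{l\ne i}P_l$;*
2. *for some $y\in P_k$, the function $\chi(\cdot,y)$ is constant on $P_1\times\dots\times P_{k-1}$;*
3. *each of the $2^{k-1}$ tangents $U_\sigma$ is constant on $P_k$.*

*Then $\chi$ is constant on $P_1\times\dots\times P_k$.*

*Proof.* For $p\in\prod_lP_l$, let $c_p$ be the circuit on $p_1,\dots,p_k,w$ given by the formula of Section 2. By the first condition, the sign $s_l=c_p(p_l)$ does not depend on $p$. We must show the same for $c_p(w)=(-1)^{k+1}\chi(p)$. By the second condition, $c_p(w)$ has a common value $\eta$ on the tuples with $p_k=y$.

Let $U$ be the tangent with $\sigma_l=-\eta s_l$. Apply orthogonality to the tuple formed by the zeros of $U$ and by $y$. The product at $w$ is $\eta$, so the product at $y$ is $s_kU(y)=-\eta$. By the third condition, $s_kU=-\eta$ on all of $P_k$.

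Now let $p$ be arbitrary. Every product $s_lU(p_l)$ lies in $\{0,-\eta\}$, and the last one equals $-\eta$. Orthogonality forces $c_p(w)U(w)=\eta$, that is, $c_p(w)=\eta$. ∎

### 8.3 Proof of Theorem 1.4

**The partitions.** Add $r$ auxiliary elements by lexicographic extensions, keeping the oriented matroid uniform. For each $i$, apply Proposition 8.1 with parameter $\delta$ to the uniform measure on $E_i$, and restrict the partition to $E_i$. A covector with no zero on $E_i$ agrees there with a tope. So it is constant on the part of a uniformly random element of $E_i$ with probability at least $1-\delta$.

**Induction on the number of variables.** Fix $k\le r$ of the sets, say $E_1,\dots,E_k$, and a tuple $I$ of $r-k$ distinct elements outside them. Choose $x_l\in E_l$ independently and uniformly, and let $P_l$ be the part containing $x_l$. Consider the probability that $\chi(\cdot,I)$ is not constant on $P_1\times\dots\times P_k$. Let $\beta_k$ be its maximum over all choices of the $k$ sets and of $I$.

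For $k=1$, the function $\chi(\cdot,I)$ is a vertex with no zero on $E_1$, so $\beta_1\le\delta$. For $k\ge2$, choose an auxiliary element $w\notin I$ and apply Lemma 8.4 in $M/I$, with $y=x_k$.

- The first condition fails with probability at most $k\beta_{k-1}$, by the case of the tuple $(w,I)$.
- Given $x_k$, the second fails with probability at most $\beta_{k-1}$, by the case of the tuple $(x_k,I)$.
- Given $x_1,\dots,x_{k-1}$ for which Lemma 8.3 applies, the tangents are fixed covectors with no zero on $E_k$. So the third fails with probability at most $2^{k-1}\delta$.

Hence $\beta_k\le(k+1)\beta_{k-1}+2^{k-1}\delta$, and $\beta_r=O_r(\delta)$. Taking $\delta$ to be a small multiple of $\varepsilon$ proves (a).

**Choosing one part from each set.** We use the local lemma as in [BuV]. Apply (a) with $\varepsilon=(e\,2^r\,r\,m^d)^{-1}$, and let $t=O_r(m^{d^3})$ bound the number of parts of each set. Parts of size at least $|E_i|/(2t)$ contain at least half of $E_i$. Choose $x_i$ uniformly from their union, independently for each $i$, and let $Y_i$ be its part.

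For each set of $r$ indices, $\chi$ fails to be constant on the corresponding product with probability at most $2^r\varepsilon$. An index set meets at most $rm^d$ index sets, itself included. By the Lovász local lemma, some choice avoids all these failures. This proves (b). ∎

## References

- [AMY] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT 2016.
- [APPRS] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory A* 111 (2005).
- [AS] R. Apfelbaum, M. Sharir. Large complete bipartite graphs in incidence graphs of points and hyperplanes. *SIAM J. Discrete Math.* 21 (2007).
- [BHHLT] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236.
- [BHHSW] M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider, S. Weber. Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements. Preprint.
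- [BHJ] I. Bárány, A. Hubard, J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.* 39 (2008).
- [BHKR] R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038.
- [BK] P. Brass, C. Knauer. On counting point-hyperplane incidences. *Comput. Geom.* 25 (2003).
- [BLSWZ] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.
- [BuV] B. Bukh, A. Vasileuski. New bounds for the same-type lemma. arXiv:2309.10731.
- [BV] I. Bárány, P. Valtr. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.* 19 (1998).
- [CEGSW] K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir, E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete Comput. Geom.* 5 (1990).
- [CF] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10 (1990).
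- [CGS] A. Chernikov, D. Galvin, S. Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.* 26 (2020).
- [Ch] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9 (1993).
- [CKP] V. Chepoi, K. Knauer, M. Philibert. Ample completions of oriented matroids and complexes of uniform oriented matroids. *SIAM J. Discrete Math.* 36 (2022).
- [Cl] K. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17 (1988).
- [Fo] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65 (2002).
- [FPS] J. Fox, J. Pach, A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.* 45 (2016).
- [FPSSZ] J. Fox, J. Pach, A. Sheffer, A. Suk, J. Zahl. A semi-algebraic version of Zarankiewicz's problem. *J. Eur. Math. Soc.* 19 (2017).
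- [GP] J. E. Goodman, R. Pollack. Three points do not determine a (pseudo-)plane. *J. Combin. Theory A* 31 (1981).
- [Li] C. Lienkaemper. *Combinatorial geometry of neural codes, neural data analysis, and neural networks.* PhD thesis, Pennsylvania State University.
- [Ru] N. Rubin. Improved bounds for point selections and halving hyperplanes in higher dimensions. arXiv:2403.00412.
- [SZ] W. Steiger, J. Zhao. Generalized ham-sandwich cuts. *Discrete Comput. Geom.* 44 (2010).
- [Z] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408.
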